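\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtcolorbox{result}{colback=blue!5!white,colframe=blue!75!black}
\newcommand{\s}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\Solve}{\operatorname{Solve}}

\title{Running Value Iteration Backwards:\\ Inferring Arbitrary Dynamics from Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value iteration turns one-step predictions into a value function, and the number of predictions it uses does not depend on the state space. We prove a converse. Let $H=1/(1-\gamma)$ be the horizon. In any environment, $O(H^{3.81}\log(1/\eta))$ value functions, for adaptively chosen state rewards, give the next-step expectation of any prescribed function bounded by one, to accuracy $\eta$, at all state-action pairs at once. Errors in the values are amplified only polynomially in $H$. The dynamics may be stochastic and discontinuous, the state space may be infinite, and the values may come from optimal control, regularized control or a zero-sum game. For optimal values with action-dependent rewards we find the exact exponential rate: the best error after $K$ tasks decays as $\gamma^K$, the rate of value iteration itself. Adaptivity is necessary. At fixed value accuracy, a library of tasks chosen in advance must be exponentially large in the number of states.
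\end{abstract}

\section{Introduction}

A dynamics model lets an agent compute a value function for any reward. Whether the ability to compute value functions yields a model in return is less clear. A value sums over a long future, and it depends on a policy that changes with the reward. Both effects obscure what happens in a single step.

\citet{adamczyk} observed that a deterministic successor can be read off from the Bellman equation when the value function is invertible, and suggested combining several value functions when it is not. \citet{letcher} developed this into an identifiability theory for goal-conditioned agents. These guarantees weaken as the environment grows. They need well-separated values, regularity, sparse transitions, or about as many tasks as there are states. The passage from models to values has no such conditions, since value iteration takes the same number of backups in every environment.

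In this work we show that the passage from values to models needs no such conditions either. The idea is to use the agent's earlier answers to design its next reward, and so to steer its value function toward a function of our choice. The Bellman equation then displays the one-step expectation of that function. As a result, value functions and one-step predictions can simulate each other with overhead polynomial in the horizon. We also prove two lower bounds, which identify the optimal convergence rate and show that the feedback cannot be removed.

\subsection{Motivation}

Zero-shot reinforcement learning (RL) aims to train one agent that returns near-optimal values for any reward supplied later \citep{touati}. We may wish to ask such an agent questions that it was not built to answer. Examples include the probability that the next state is unsafe, the value of someone else's policy, and the best behavior under a shorter horizon. All of these reduce to one-step predictions.

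With images as states, a reduction that uses one task per state is of no use. The same is true of a reduction that needs enough precision to tell all states apart by their values. We therefore ask for a task count and a precision that are both independent of the state space.

\section{Background}

\subsection{Reinforcement Learning}

An environment consists of a measurable state space $\s$, a measurable action space $\A$, and an unknown transition kernel $p(\cdot|s,a)$. The discount factor $\gamma\in(0,1)$ is known, and $H=1/(1-\gamma)$. All functions are bounded and measurable, and $\|\cdot\|$ is the supremum norm or the operator norm it induces. The \emph{backup} of a function $\phi$ on $\s$ is
\[
P\phi(s,a)=\mathbb E_{s'\sim p(\cdot|s,a)}\,\phi(s').
\]
A \emph{test function} is a function $\phi:\s\to[-1,1]$. A \emph{task} is a reward $r:\s\times\A\to[-1,1]$. It is a \emph{state reward} if it does not depend on the action. The values of a task solve
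\begin{equation}\label{eq:bellman}
Q_r=r+\gamma PV_r,\qquad V_r=FQ_r,
\end{equation}
where the rule $F$ turns action values into state values. Optimal control corresponds to $FQ(s)=\max_aQ(s,a)$.

\subsection{Preliminaries}

We make no assumption on the kernel. Our one standing assumption concerns $F$.

\begin{assumption}\label{as:F}
We have $F0=0$ and $\|FQ-FQ'\|\le\|Q-Q'\|$. Moreover, $F(Q+c)=FQ+c$ whenever $c$ is a function of the state alone.
\end{assumption}

For finite $\A$, this covers the maximum, the average under a fixed policy, and the soft value $\beta^{-1}\log\mathbb E_{a\sim\pi_0}e^{\beta Q(s,a)}$. It also covers the minimax value of a zero-sum game, where $a$ is a pair of moves. By contraction, Eq.~\eqref{eq:bellman} has a unique solution.

\begin{definition}[$\varepsilon$-Accurate Agent]
Given a task $r$, an $\varepsilon$-accurate agent returns functions $\widehat Q_r$ and $\widehat V_r$ with $\|\widehat Q_r-Q_r\|\le\varepsilon$ and $\|\widehat V_r-V_r\|\le\varepsilon$. The errors may be adversarial and may depend on earlier tasks.
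\end{definition}

An algorithm knows $\gamma$ and $\varepsilon$, submits tasks to the agent, and never observes a transition. It is \emph{adaptive} if its tasks may depend on earlier answers. Its cost is the number of tasks.

\section{Prior Work}

\citet{adamczyk} treats deterministic dynamics and a single value function. That function must be reverse Lipschitz in the continuous case and $\delta$-separable in the discrete case. Both conditions limit the size of the environment. Since values lie in $[-H,H]$, separating $N$ states forces $\delta\le2H/(N-1)$. Applied to a fine grid, the same count rules out a bounded reverse Lipschitz function on $[0,1]^d$ for $d\ge2$. Earlier, \citet{tasse} inferred dynamics from value functions indexed by goal states.

The closest work is \citet{letcher}. For finite stochastic environments they show that $|\s|$ generic goals identify the kernel, and that fewer suffice if transitions are sparse. Their error bound involves the pseudo-inverse of the matrix of values. For continuous deterministic environments, their results include identification from $2d+1$ Gaussian goals when the values are real-analytic. For continuous stochastic environments they use infinitely many goals and a policy that does not depend on the goal. We allow all of these environments, together with reward-dependent optimal policies. In exchange, we choose the rewards adaptively and answer one test function at a time. Theorem~\ref{thm:library} shows that even one test function requires adaptivity.

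Other work observes actions in place of values. \citet{richens} and \citet{cifuentes} extract transition probabilities from policies for temporally composite goals. \citet{batra} characterizes the kernels that optimal actions for Markov rewards cannot distinguish. Judging a model by its backups of selected functions is the value equivalence principle of \citet{grimm}.

Our proofs use several classical ideas. Theorem~\ref{thm:state} combines the nonlinear resolvent identity \citep{crandall} with a recursion shaped like a multigrid W-cycle \citep{hackbusch}. In RL, \citet{efroni} use a change of discount in the opposite direction, solving long-horizon problems through short-horizon ones. Theorem~\ref{thm:action} uses Richardson iteration and a standard estimate for powers of a Blaschke factor; see \citet{szehr} for sharp versions. The volume count in Theorem~\ref{thm:rate} resembles data-rate bounds in control \citep{tatikonda}, and hiding small fluctuations inside an error tolerance goes back to \citet{kearns}.

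\section{Results}

Eq.~\eqref{eq:bellman} gives $PV_r=(Q_r-r)/\gamma$, so every task reveals the backup of its own value function. Since $P$ does not increase the norm, we obtain the following.

\begin{proposition}\label{prop:read}
For every task $r$, test function $\phi$ and scale $\theta>0$,
\[
\left\|\frac{\widehat Q_r-r}{\gamma\theta}-P\phi\right\|
\le\frac{\|V_r-\theta\phi\|}{\theta}+\frac{\varepsilon}{\gamma\theta}.
\]
\end{proposition}

It is therefore enough to find a task whose value function is close to $\theta\phi$. The shaping reward $\theta(\phi-\gamma P\phi)$ has exactly this value function \citep{ng,batra}, but writing it down requires the backup that we want to learn. We must find such a reward from the agent's answers alone.

\subsection{Theory for State Rewards}

A first attempt is to add the current error $\theta\phi-V_r$ to the reward and repeat. At an absorbing state, this multiplies the error by $-\gamma/(1-\gamma)$, so it diverges for $\gamma>1/2$. A linear analysis of smaller steps does not apply, because each change of reward can change the policy throughout the environment. Our main result overcomes both problems.

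\begin{result}
\begin{theorem}[Backups from Values]\label{thm:state}
There is a deterministic adaptive algorithm with the following guarantee. For every environment, $\varepsilon$-accurate agent, test function $\phi$ and $\eta\in(0,1/2]$, it submits
\[
O\big(H^{3.81}\log(1/\eta)\big)
\]
state rewards and returns a function $\widehat{P\phi}$ such that
\[
\|\widehat{P\phi}-P\phi\|\le\eta+\kappa\varepsilon,
\qquad \kappa=O(H^{2.23}/\gamma).
\]
The implied constants are absolute. If $F$ is positively homogeneous, then the state values $\widehat V_r$ alone give $F(P\phi)$ with the same cost and error.
\end{theorem}
\end{result}

The algorithm uses the far-sighted agent to imitate a short-sighted one, for which the first attempt converges. It does so through a ladder of $O(\log H)$ intermediate horizons. A problem on one rung is a fixed point of problems on the rung with the next longer horizon. Solving each of these subproblems to high accuracy would lose a logarithmic factor per rung. We show that two rough solves suffice, provided that each starts from the current estimate.

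The algorithm does not need to know $F$. Each new reward at $s$ is a fixed linear combination of $\phi(s)$ and the earlier values at $s$, so there is no search over successor states. Proofs are in the Appendix.

\subsection{Theory for State-Action Rewards}

When rewards may depend on the action, we can make one action optimal everywhere. The $Q$-values still report on the other actions, and the steering problem becomes linear.

\begin{result}
\begin{theorem}[The Rate of Value Iteration]\label{thm:action}
Suppose $F$ is the maximum over actions. There is a deterministic adaptive algorithm that, for every environment, $\varepsilon$-accurate agent and test function $\phi$, uses $K\ge1$ tasks and achieves
\[
\|\widehat{P\phi}-P\phi\|\le3\sqrt{(K+1)H}\,\gamma^K+\frac{70H^3}{\gamma}\,\varepsilon.
\]
\end{theorem}
\end{result}

One might expect nonlinear reward design or randomization to converge faster. Neither helps, however small the agent's positive error tolerance is.

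\begin{result}
\begin{theorem}[Optimality of the Rate]\label{thm:rate}
Let $K\ge1$, $0<\eta<\gamma^K$ and $\varepsilon,\delta>0$. There are a finite state space with one action and a test function $\phi$ with the following property. For every randomized adaptive algorithm using $K$ tasks, some kernel and $\varepsilon$-accurate agent cause $\|\widehat{P\phi}-P\phi\|>\eta$ with probability at least $1-\delta$.
\end{theorem}
\end{result}

Thus, for sufficiently accurate but inexact agents, the optimal number of tasks over all state spaces is
\[
(1+o(1))\,\frac{\log(1/\eta)}{\log(1/\gamma)}\qquad(\eta\to0).
\]
It is $\Theta(H\log(1/\eta))$ whenever $\gamma\ge1/2$ and $\eta\le1/H$.

The lower bound comes from volume. In our construction, the $K$ values at a state are obtained from the $K$ values at its successor by a map that multiplies volume by $\gamma^K$, whatever the algorithm does. There is one such map for each value of $\phi$. If there are more than $\gamma^{-K}$ of them, two images overlap, and two different successors look the same.

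\subsection{Theory for Pre-Trained Libraries}

We now consider tasks selected before any values are seen. The tasks may be tailored to the test function, and the answers may be processed in any way.

\begin{result}
\begin{theorem}[Adaptivity Is Necessary]\label{thm:library}
Let $\s=\{s_0\}\sqcup X$ with $|X|=N$ even, let there be one action, and let the test function $\phi$ take both values $\pm1$ on $X$. For every randomized non-adaptive algorithm using $K$ tasks, some kernel and $\varepsilon$-accurate agent cause
\[
|\widehat{P\phi}(s_0)-P\phi(s_0)|\ge\frac{\gamma}{1+\gamma}
\]
with probability at least $1/2-Ke^{-N\varepsilon^2}$. If the tasks are fixed and $K\le N-2$, the same error occurs with probability at least $1/2$ even for exact values.
\end{theorem}
\end{result}

For $\gamma\ge1/2$, a library therefore needs at least $e^{N\varepsilon^2}/4$ tasks to get error below $1/3$ with probability $3/4$. If $\varepsilon\le1/(8\kappa)$, Theorem~\ref{thm:state} achieves this error with $O(H^{3.81})$ adaptive tasks for every $N$.

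\section{Examples}

We give three applications of Theorem~\ref{thm:state}, all using only state rewards. The first recovers deterministic dynamics without separability or continuity.

\begin{corollary}[Deterministic Dynamics]\label{cor:det}
Suppose $s'=f(s,a)$ for a measurable $f$, and $\varepsilon\le1/(4\kappa)$. If $|\s|=N$, then $O(H^{3.81}\log N)$ tasks recover $f$ exactly. If $\s=[0,1)^d$, then $O(H^{3.81}dk)$ tasks recover every coordinate of $f$ to within $2^{-k}$, at every $(s,a)$.
\end{corollary}

The required value accuracy does not depend on $N$, $d$ or $k$. An agent of fixed accuracy thus yields an arbitrarily accurate deterministic model.

The next example has dense transitions on $2^d$ states. The general stochastic guarantee of \citet{letcher} would use $2^d$ goals.

\begin{corollary}[Factored Dynamics]\label{cor:factored}
Let $\s=\{0,1\}^d$. Suppose the coordinates of $s'$ are independent given $(s,a)$, with probabilities that depend arbitrarily on $(s,a)$. Then $O(H^{3.81}d\log(1/\eta))$ tasks recover every distribution $p(\cdot|s,a)$ to total variation distance $d(\eta+\kappa\varepsilon)/2$.
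\end{corollary}

Finally, no structure is needed to use the inferred backups for planning.

\begin{corollary}[Transfer]\label{cor:transfer}
In any environment, fix a new task $r'$, a new discount $\gamma'$ with horizon $H'$, and a known rule $F'$ satisfying Assumption~\ref{as:F}. Then $O(nH^{3.81}\log(1/\eta))$ tasks for the original agent give the new action-value function with error at most $H'(\gamma')^n+(H')^2(\eta+\kappa\varepsilon)$.
\end{corollary}

For instance, an agent that only optimizes can be made to evaluate any given policy at any discount.

\section{Discussion}

An approximate backup is a statistical query in the sense of \citet{kearns}, asked of all the distributions $p(\cdot|s,a)$ at once. Value iteration builds an accurate agent from such queries, and Theorem~\ref{thm:state} builds such queries from an accurate agent. Up to polynomial changes in cost and precision, the two forms of access therefore reveal the same things about an environment.

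Our guarantees require an agent that is uniformly accurate on the rewards we design. They do not apply directly to an agent trained only on a fixed family, such as Gaussian goals. It would be useful to know which restricted reward classes support the same kind of steering.

The exponent of $H$ for state rewards also remains open. Theorems~\ref{thm:state} and~\ref{thm:rate} place it between $1$ and $3.81$. Theorem~\ref{thm:action} attains the lower exponent by controlling the policy, and we do not know whether losing that control has a real cost.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:state}}

Set $\rho_j=(6/5)^j(1-\gamma)/\gamma$, and let $J\ge0$ be the least integer with $\rho_J\ge5$. Define
\[
\theta=\frac1{3J+13},\qquad
\nu=(3/2)^J\varepsilon,\qquad
\kappa=\frac{8(3/2)^J}{\gamma\theta}.
\]
We prove the theorem in the following explicit form.

\begin{theorem*}
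For every integer $L\ge1$, at most $L2^J$ state rewards give $P\phi$ with error at most $2^{-L}+\kappa\varepsilon$. If $F$ is positively homogeneous, their state values give $F(P\phi)$ with the same error.
\end{theorem*}

Either $J=0$ or $\rho_J<6$. In both cases,
\begin{equation}\label{eq:J}
(6/5)^J\le6H,\qquad\gamma\rho_J\le6.
\end{equation}
Since $\log2/\log(6/5)<3.81$ and $\log(3/2)/\log(6/5)<2.23$, taking $L=\lceil\log_2(1/\eta)\rceil$ gives the bounds in the main text.

\begin{proof}
If $\kappa\varepsilon>1$, output zero. Otherwise $6\nu\le\theta$, which we assume from now on. For the analysis, suppose that a reward outside $[-1,1]$ would be answered exactly. Step 4 shows that no such reward is submitted.

\medskip\noindent\textbf{Step 1: A ladder of horizons.}
Let $MV=\gamma^{-1}F(\gamma PV)$. By Assumption~\ref{as:F}, the map $M$ is $1$-Lipschitz, $M0=0$, and
\begin{equation}\label{eq:M}
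V_r=r+\gamma MV_r
\end{equation}
for every state reward $r$. For a function $y$ on $\s$, let $R_j(y)$ be the solution $x$ of
\[
(1+\rho_j)x-Mx=y.
\]
It exists and is unique because $x\mapsto(y+Mx)/(1+\rho_j)$ is a contraction. Subtracting two such equations gives
\begin{equation}\label{eq:lip}
\|R_j(y)-R_j(y')\|\le\|y-y'\|/\rho_j.
\end{equation}
Since $1+\rho_0=1/\gamma$, we have $R_0(y)=V_{\gamma y}$. Since $\rho_j-\rho_{j-1}=\rho_j/6$, the function $x^*=R_j(y)$ satisfies
\begin{equation}\label{eq:resolvent}
x^*=R_{j-1}\big(y-\tfrac{\rho_j}{6}x^*\big)\qquad(j\ge1).
\end{equation}

\medskip\noindent\textbf{Step 2: Two rough solves per rung.}
We define a routine $\Solve_j(y,x)$ that improves a guess $x$ for $R_j(y)$. The routine $\Solve_0(y,x)$ submits the reward $\gamma y$ and returns $\widehat V_{\gamma y}$. For $j\ge1$, the routine $\Solve_j(y,x)$ performs the update
\begin{equation}\label{eq:update}
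x\leftarrow\Solve_{j-1}\big(y-\tfrac{\rho_j}{6}x,\ x\big)
\end{equation}
twice and returns $x$. It submits $2^j$ rewards, and its output is the agent's most recent answer. We claim that
\begin{equation}\label{eq:solve}
\|\Solve_j(y,x)-R_j(y)\|\le\tfrac14\|x-R_j(y)\|+(3/2)^j\varepsilon.
\end{equation}

This holds for $j=0$ by accuracy of the agent. Suppose it holds for $j-1$, and consider one update~\eqref{eq:update}. Write $x^*=R_j(y)$ and $E=\|x-x^*\|$. Let $z=R_{j-1}(y-\rho_jx/6)$ be the exact solution of the subproblem. By Eqs.~\eqref{eq:lip} and~\eqref{eq:resolvent}, and because $\rho_j/6=\rho_{j-1}/5$,
\begin{equation}\label{eq:sub}
\|z-x^*\|\le E/5,\qquad\|x-z\|\le6E/5.
\end{equation}
The distance to $x^*$ after the update is therefore at most
\begin{equation}\label{eq:half}
\frac E5+\frac14\cdot\frac{6E}5+(3/2)^{j-1}\varepsilon
=\frac E2+(3/2)^{j-1}\varepsilon.
\end{equation}
Applying this twice proves Eq.~\eqref{eq:solve}.

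\medskip\noindent\textbf{Step 3: Steering.}
Start with $x=0$ and $r=0$. Repeat the following $L$ times:
\[
y\leftarrow(1+\rho_J)\theta\phi-\frac{x-r}{\gamma},\qquad
x\leftarrow\Solve_J(y,x),\qquad
r\leftarrow\text{the last reward submitted}.
\]
Before and after each round we have $\|x-V_r\|\le\varepsilon$; initially this holds because $V_0=0$. Consider one round, and let $E=\|x-\theta\phi\|$ at its start. Eq.~\eqref{eq:M} gives
\[
\left\|\frac{x-r}{\gamma}-M(\theta\phi)\right\|
\le\frac\varepsilon\gamma+\|V_r-\theta\phi\|
\le E+(2+\rho_0)\varepsilon.
\]
Also, $\theta\phi=R_J\big((1+\rho_J)\theta\phi-M(\theta\phi)\big)$. Since $\rho_J\ge\max(5,\rho_0)$, Eq.~\eqref{eq:lip} shows that $z=R_J(y)$ satisfies
\begin{equation}\label{eq:top}
\|z-\theta\phi\|\le E/5+7\varepsilon/5.
\end{equation}
By Eq.~\eqref{eq:solve}, the error at the end of the round is at most
\[
\|z-\theta\phi\|+\tfrac14\big(E+\|z-\theta\phi\|\big)+\nu
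\le\frac E2+\frac{7\varepsilon}4+\nu\le\frac E2+3\nu.
\]
Initially $E\le\theta$. Hence $E\le\theta$ in every round, and $E\le2^{-L}\theta+6\nu$ at the end. The last reward thus satisfies
\[
\|V_r-\theta\phi\|\le2^{-L}\theta+7\nu.
\]
We output $(\widehat Q_r-r)/(\gamma\theta)$. By Proposition~\ref{prop:read}, its error is at most $2^{-L}+8\nu/(\gamma\theta)=2^{-L}+\kappa\varepsilon$.

If $F$ is positively homogeneous, then $M(\theta\phi)=\theta F(P\phi)$. Eq.~\eqref{eq:M} then gives the same error bound for $(\widehat V_r-r)/(\gamma\theta)$ as an estimate of $F(P\phi)$.

\medskip\noindent\textbf{Step 4: The rewards lie in $[-1,1]$.}
Let $D_j=\frac32\theta(6/5)^{J-j}$. We show by downward induction that every call $\Solve_j(y,x)$ made by the algorithm satisfies
\[
\|R_j(y)\|\le D_j,\qquad\|x-R_j(y)\|\le D_j.
\]
For $j=J$, Eq.~\eqref{eq:top} with $E\le\theta$ and $\varepsilon\le\theta/6$ gives $\|z-\theta\phi\|\le\theta/2$, and both bounds follow. Now suppose they hold for a call at level $j\ge1$. By Eq.~\eqref{eq:half} and $\nu\le D_j/2$, both guesses passed to level $j-1$ lie within $D_j$ of $R_j(y)$. Eq.~\eqref{eq:sub} then gives both bounds at level $j-1$.

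In particular, these guesses have norm at most $2D_j$. Passing from level $j$ to level $j-1$ therefore changes $y$ by at most $\rho_jD_j/3=\rho_J\theta/2$. At the top level, $\|y\|\le(2+\rho_J)D_J\le2.1\rho_J\theta$. By Eq.~\eqref{eq:J}, every submitted reward has norm at most
\[
\gamma\rho_J\theta(2.1+J/2)\le\theta(12.6+3J)\le1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:action}}

\begin{proof}
If $\varepsilon>1/(60H^2)$, the claimed bound exceeds one and we output zero. Assume otherwise, and set $\theta=1/(10H)$.

Fix an action $a_0$. Let $P_0v=Pv(\cdot,a_0)$ and $G=(I-\gamma P_0)^{-1}$. For a function $u$ on $\s$, let $r^u$ equal $u(s)$ at action $a_0$ and $-1$ at all other actions. Suppose $\|Gu\|\le1/2$. Then $\|u\|\le1$, and
\[
-1+\gamma P(Gu)(s,a)\le-\tfrac12\le Gu(s)=u(s)+\gamma P_0Gu(s).
\]
So $r^u$ is a task, and its optimal value function is $Gu$.

Start from $u_0=0$ and $\widehat V_0=0$. For $t=1,\dots,K$, set
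\[
u_t=u_{t-1}+(1-\gamma^2)(\theta\phi-\widehat V_{t-1}),
\]
submit $r^{u_t}$, and call the returned state value $\widehat V_t$. Write $e_t=Gu_t-\theta\phi$ and $\xi_t=\widehat V_t-Gu_t$. Then
\begin{equation}\label{eq:richardson}
e_{t+1}=\gamma\,b(P_0)e_t-(1-\gamma^2)G\xi_t,
\qquad b(z)=\frac{\gamma-z}{1-\gamma z}.
\end{equation}

On the unit circle, $|b|=1$ and $|b'|\le2H$. For $t\ge1$, write $b(z)^t=\sum_{n\ge0}c_nz^n$ and $\ell=2tH$. Parseval's identity gives $\sum c_n^2=1$ and $\sum n^2c_n^2\le\ell^2$. By Cauchy--Schwarz,
\[
\Big(\sum_n|c_n|\Big)^2
\le\sum_n\Big(1+\frac{n^2}{\ell^2}\Big)c_n^2\cdot\sum_n\frac1{1+n^2/\ell^2}
\le2+\pi\ell.
\]
Since $\|P_0\|\le1$, it follows that $\|b(P_0)^t\|\le3\sqrt{(t+1)H}$ for all $t\ge0$.

We have $\|(1-\gamma^2)G\|\le2$, and $\sum_t\sqrt{t+1}\,\gamma^t\le H^{3/2}$ by Cauchy--Schwarz. If $\|\xi_i\|\le\varepsilon$ for all $i<t$, unrolling Eq.~\eqref{eq:richardson} therefore gives
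\begin{equation}\label{eq:et}
\|e_t\|\le3\theta\sqrt{(t+1)H}\,\gamma^t+6H^2\varepsilon.
\end{equation}
Because $(t+1)\gamma^t\le H$, this implies $\|Gu_t\|\le\theta(1+3H)+6H^2\varepsilon\le1/2$. Hence $r^{u_t}$ is a task with value $Gu_t$, and $\|\xi_t\|\le\varepsilon$. By induction, Eq.~\eqref{eq:et} holds for all $t\le K$.

Proposition~\ref{prop:read}, applied to the last task, bounds the error by $3\sqrt{(K+1)H}\,\gamma^K+60H^3\varepsilon+10H\varepsilon/\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
With one action we have $Q_r=V_r$, and our agent will return the same estimate for both. Let $q=\lceil1/\eta\rceil$, so that $q\gamma^K>1$ and $1/(q-1)>\eta$. Let $\Sigma$ consist of $q$ equally spaced points of $[-1,1]$, including both endpoints. Distinct points of $\Sigma$ are more than $2\eta$ apart. Set
\[
\tau=\frac{\min(\varepsilon,1)}{2H},\qquad n=\big\lceil(4H/\tau+1)^K\big\rceil.
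\]
We write $\lfloor\cdot\rfloor_\tau$ for coordinatewise rounding down to $\tau\mathbb Z$.

\medskip\noindent\textbf{Step 1: A random environment.}
Let $W$ be the set of words of length at most $n$ over the alphabet $\Sigma\times\{0,1\}^K$. A nonempty word $w=(c,\xi)w^-$ has head $h(w)=c$ and tail $w^-$. For the empty word, set $h(\varnothing)=1$ and $\varnothing^-=\varnothing$.

Take $\s=\Sigma\times\{1,\dots,m\}$ and $\phi(c,i)=c$. We will let $m\to\infty$ with everything else fixed. Give each state $s$ an independent uniform word $w_s\in W$, and define the blocks
\[
B(c,w)=\{s:\phi(s)=c,\ w_s=w\}.
\]
From $s$, the next state is uniform on $B(h(w_s),w_s^-)$, or is $s$ itself if this block is empty. Let $\mathcal E$ be the event that every block has at least $m/(2|W|)$ elements. Its probability tends to one, and on $\mathcal E$ we have $P\phi(s)=h(w_s)$.

\medskip\noindent\textbf{Step 2: The answers.}
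Fix the algorithm's random seed. We answer its $t$-th task $r_t$ by
\[
\widehat V_t(s)=r_t(s)+\gamma z_t(w_s),
\]
where $z_t:W\to\tau\mathbb Z$ is defined as follows. Write $z_{<t}=(z_1,\dots,z_{t-1})$. For $c\in\Sigma$ and $\zeta\in(\tau\mathbb Z)^{t-1}$, let $\bar r_t(c,\zeta)$ be the mean of $r_t$ over
\[
C_t(c,\zeta)=\{s:\phi(s)=c,\ z_{<t}(w_s)=\zeta\},
\]
or zero if this set is empty. By induction on word length, set
\begin{align*}
z_t(\varnothing)&=\big\lfloor H\,\bar r_t(1,z_{<t}(\varnothing))\big\rfloor_\tau,\\
z_t\big((c,\xi)w\big)&=\big\lfloor\bar r_t(c,z_{<t}(w))+\gamma z_t(w)\big\rfloor_\tau+\tau\xi_t.
\end{align*}
For every $w\in W$, this gives
\begin{equation}\label{eq:residual}
\big|z_t(w)-\bar r_t\big(h(w),z_{<t}(w^-)\big)-\gamma z_t(w^-)\big|\le\tau.
\end{equation}
In particular, $|z_t|\le H(1+\tau)\le2H$.

Call the array $(z_i(w_s))_{i\le t,\,s\in\s}$ the \emph{record} after round $t$. By induction, the record after round $t-1$ determines $r_t$, $\bar r_t$ and the entire function $z_t$. Consequently, the word assignments that produce a given record form a product set. Conditional on the record after round $t$, the words $w_s$ are independent, and each is uniform among the words with its observed values of $z_1,\dots,z_t$.

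\medskip\noindent\textbf{Step 3: The answers are accurate.}
Condition on the record after round $t-1$ and on the size of a block $B(c,w)$. The block is then a uniformly random subset of $C_t(c,z_{<t}(w))$ of that size. If it is nonempty, the mean of $r_t$ over it has expectation $\bar r_t(c,z_{<t}(w))$ and variance at most $1/|B(c,w)|$. By Chebyshev's inequality and a union bound, the probability that $\mathcal E$ holds and some block mean in some round deviates by more than $\tau$ is at most
\[
\frac{2Kq|W|^2}{m\tau^2}.
\]
If $\mathcal E$ holds and there is no such deviation, Eq.~\eqref{eq:residual} gives $|z_t(w_s)-P\widehat V_t(s)|\le2\tau$ for all $s$ and $t$. The Bellman residual of $\widehat V_t$ is then at most $2\tau$, so $\|\widehat V_t-V_{r_t}\|\le2H\tau\le\varepsilon$.

\medskip\noindent\textbf{Step 4: Two words collide.}
Write $z=(z_1,\dots,z_K)$. We claim that there are words $w,w'$ with $z(w)=z(w')$ and $h(w)\ne h(w')$.

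Let $Z_j$ be the set of vectors $z(w)$ over words of length at most $j$. These sets are nonempty, increasing, and of size at most $n$. Hence $Z_j=Z_{j+1}$ for some $j<n$. The set
\[
U=\{y\in\mathbb R^K:\lfloor y\rfloor_\tau\in Z_j\}
\]
has finite positive volume. For $c\in\Sigma$, define $T_c:\mathbb R^K\to\mathbb R^K$ by
\[
(T_cy)_t=\bar r_t\big(c,\lfloor y_{<t}\rfloor_\tau\big)+\gamma y_t.
\]
This map is injective, because $y_1,\dots,y_K$ can be recovered in that order. On each grid cell it is a scaling by $\gamma$ followed by a translation. Thus $\operatorname{vol}(T_cU)=\gamma^K\operatorname{vol}(U)$.

Take $y\in U$, and a word $v$ of length at most $j$ with $\lfloor y\rfloor_\tau=z(v)$. Since $0\le\gamma(y_t-z_t(v))<\tau$, there is a $\xi\in\{0,1\}^K$ such that
\begin{equation}\label{eq:cell}
\lfloor T_cy\rfloor_\tau=z\big((c,\xi)v\big)\in Z_{j+1}=Z_j.
\end{equation}
Hence $T_cU\subseteq U$ for all $c$. As $q\gamma^K>1$, two of the sets $T_cU$ intersect. Applying Eq.~\eqref{eq:cell} to the two preimages of a common point proves the claim.

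\medskip\noindent\textbf{Step 5: The algorithm fails.}
Condition on the final record. It determines the output, a colliding pair $w,w'$, and the set $C=\{s:z(w_s)=z(w)\}$. At each $s\in C$, the output is more than $\eta$ away from $h(w)$ or from $h(w')$. Independently across $C$, each of these two words occurs with probability at least $1/|W|$. The conditional probability that the output is within $\eta$ of $h(w_s)$ throughout $C$ is therefore at most $(1-1/|W|)^{|C|}$. On $\mathcal E$ we have $|C|\ge m/(2|W|)$.

All of these estimates are uniform over the algorithm and its seed. For large $m$, with probability at least $1-\delta$, every answer is accurate and the output has error greater than $\eta$. By averaging, some fixed word assignment has this property over the seed alone. For that assignment, let the agent give the answers of Step 2 while they are accurate, and exact answers from the first failure onward. This agent is $\varepsilon$-accurate and has the required effect.
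\end{proof}

\subsection{Proof of Theorem~\ref{thm:library}}

\begin{proof}
Choose $y_\pm\in X$ with $\phi(y_\pm)=\pm1$. Let $\mu_+$ and $\mu_-$ be probability measures on $X$ with disjoint supports, and put $\sigma=\mu_+-\mu_-$. After exchanging them if necessary, we may assume $\sigma\phi\le0$.

Send each state in the support of $\mu_+$ to $y_+$, and every other state of $X$ to $y_-$. We define two environments that share these transitions. Their next-state distributions at $s_0$ are
\[
p_+=\frac{\mu_++\gamma\delta_{y_-}}{1+\gamma},\qquad
p_-=\frac{\mu_-+\gamma\delta_{y_+}}{1+\gamma},
\]
where $\delta_y$ is the point mass at $y$. For every task $r$, their value functions agree on $X$ and satisfy $\mu_\pm V_r=\mu_\pm r+\gamma V_r(y_\pm)$. Therefore
\[
(p_+-p_-)V_r=\frac{\sigma r}{1+\gamma},\qquad
(p_+-p_-)\phi\le-\frac{2\gamma}{1+\gamma}.
\]
The two values at $s_0$ differ by at most $|\sigma r|/2$. Let the agent report their midpoint when $|\sigma r|\le4\varepsilon$, and report exact values in all other cases and at all other states. This agent is $\varepsilon$-accurate in both environments.

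Suppose all $K$ tasks satisfy $|\sigma r|\le4\varepsilon$. The answers in the two environments are then identical. If one environment is chosen by a fair coin, the algorithm errs by at least $\gamma/(1+\gamma)$ with probability at least $1/2$.

For the first claim, divide $X$ into $N/2$ pairs. Choose one state from each pair uniformly and independently, and let the two measures be uniform on the chosen states and on the rest. For a fixed task, $|\sigma r|$ is the absolute value of a sum of $N/2$ independent centered terms, each bounded by $4/N$. Hoeffding's inequality gives
\[
\mathbb P\big(|\sigma r|>4\varepsilon\big)\le2e^{-N\varepsilon^2}.
\]
The tasks are independent of these choices. By a union bound, the algorithm fails with probability at least $\frac12(1-2Ke^{-N\varepsilon^2})$. Averaging yields a fixed environment with at least this failure probability.

For fixed tasks with $K\le N-2$, choose a nonzero vector in $\mathbb R^X$ orthogonal to all the tasks and to the constant function. Normalize its positive and negative parts to obtain the two measures. Then $\sigma r=0$ for every submitted task, so the exact values coincide.
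\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
If $\phi$ takes values in $\{-1,1\}$, then so does $P\phi=\phi\circ f$. Theorem~\ref{thm:state} with $\eta=1/2$ estimates it to within $3/4$, so taking signs recovers it exactly. In the finite case, apply this to the $\lceil\log_2N\rceil$ bits of a state index. In the continuous case, apply it to the first $k$ binary digits of each coordinate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factored}]
Apply Theorem~\ref{thm:state} to $\phi_i(s)=2s_i-1$ for $i=1,\dots,d$. After clipping, this gives each probability $\mathbb P(s'_i=1\mid s,a)$ to within $(\eta+\kappa\varepsilon)/2$. The total variation distance between two product measures is at most the sum of the distances between their factors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
Let $Q'$ be the new action-value function, so that $\|Q'\|\le H'$. Start from $Q^0=0$. Given $Q^i$ with $\|Q^i\|\le H'$, apply Theorem~\ref{thm:state} to the test function $\phi_i=F'Q^i/H'$. Let $Q^{i+1}$ be $r'+\gamma'H'\widehat{P\phi_i}$, clipped to $[-H',H']$. Then
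\[
\|Q^{i+1}-Q'\|\le\gamma'\|Q^i-Q'\|+H'(\eta+\kappa\varepsilon).
\]
Iterating $n$ times gives the claim.
\end{proof}

\end{document}
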